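# Decentralized Control within a Polynomial Power of the Optimum, in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convex parameterizations solve structured control problems exactly only for special information structures. We show that every sparsity pattern admits efficient synthesis with a performance guarantee. We consider strictly proper discrete-time plants with rational data. The cost is the $\mathcal H_2$ or $\mathcal H_\infty$ norm from all disturbances to all plant signals, and $d$ counts the states, inputs, outputs and feedback links. Whenever a structured linear time-invariant stabilizing controller exists, a randomized polynomial-time algorithm finds one with cost at most $(d\gamma)^{O(d^4)}$, where $\gamma$ is the optimum over such controllers of any order. Each link has lower order than the plant. A periodic variant achieves $\ell_2$ gain $(d\gamma_{\rm nl})^{d^{O(1)}}$, where $\gamma_{\rm nl}$ is the optimum over all causal structured controllers, including nonlinear ones. A polynomial exponent is unavoidable for efficient linear synthesis: the exponent $d^{1/4-\epsilon}$ would imply $\mathsf{NP}\subseteq\mathsf{BPP}$.

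## I. Introduction

A central task in the control of large systems is to stabilize a plant when each actuator sees only some of the measurements. Wang and Davison [2] showed that a linear time-invariant (LTI) solution exists exactly when there is no unstable fixed mode. Constructive proofs close the loops one after another [2], [4], [5], or use static gains to hand all modes of a strongly connected system to one station [3]. Time-varying controllers can remove some fixed modes by signaling through the plant [14]–[16].

These results do not compare the resulting controller with the best one. Nearly fixed modes can make every controller poor [6]. However, a construction can also perform arbitrarily badly on an easy plant, by relying on a very weak coupling.

Convex methods optimize performance directly. They are exact under quadratic invariance [7], and nested structures admit finite linear matrix inequalities (LMIs) [10]. For other patterns they give convex restrictions [8], [9]. De Oliveira and Zheng [1] reduced stabilization to a single kernel equation $\mathbf M_l\mathbf X-\mathbf N_l\mathbf Y=I$ and showed that a residual of norm below one is harmless. With block-diagonal variables, their LMI efficiently computes low-order decentralized controllers, but it is then only a sufficient condition. Static synthesis is NP-hard [11]–[13], and approximation guarantees are known for particular problems such as Witsenhausen's [17].

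In this paper, we give a polynomial-time method that handles every stabilizable instance and comes with a bound in terms of the optimal cost. To the best of our knowledge, it is the first such guarantee for arbitrary sparsity patterns. Each unstable mode is assigned to one link, and each link solves a *scalar* kernel equation. If a cycle of links interacts too strongly, one of them takes over the modes of the others. The key estimate shows that all these transfers together cost only a polynomial power.

The results concern strictly proper discrete-time plants, and the cost must include all closed-loop channels. The guarantee is coarse: it approximates the logarithm of the cost within a polynomial factor. We prove that a loss of this form is necessary unless $\mathsf{NP}\subseteq\mathsf{BPP}$, although our two exponents do not match.

Section II states the problem, and Section III introduces the scalar kernel equations. The algorithms are in Section IV and the hardness result is in Section V. Section VI concludes. Two proofs are given in the Appendix.

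## II. Preliminaries and Problem Statement

### A. System model and closed-loop cost

We consider the interconnection
$$
x[t+1]=Ax[t]+Bu[t]+\delta_x[t],\qquad y[t]=Cx[t]+\delta_y[t],\qquad \mathbf u=\mathbf K\mathbf y+\boldsymbol\delta_u,
\tag{1}
$$
with $n$ states, $m$ inputs and $p$ outputs. A *pattern* $S$ is a set of $k\ge1$ input–output pairs $(i,o)$, called *links*. A controller has pattern $S$ if $\mathbf K_{io}=0$ for $(i,o)\notin S$. We set
$$
d=n+m+p+k,\qquad \beta=2+\|A\|+\|B\|+\|C\|.
$$

Let $\mathbf\Phi$ be the map from $(\delta_x,\delta_y,\delta_u)$ to $(x,y,u)$. Let $\gamma_2$ and $\gamma_\infty$ be the infima of $\|\mathbf\Phi\|_2$ and $\|\mathbf\Phi\|_\infty$ over all proper real-rational internally stabilizing controllers with pattern $S$. We write $\gamma=\min(\gamma_2,\gamma_\infty)\ge1$.

We use the delay variable $\lambda=1/z$. For a polynomial $f$, $\|f\|$ is the sum of the moduli of its coefficients. Mahler's inequality [19] gives
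$$
\|f\|\,\|h\|\le 2^{\deg (fh)}\|fh\|.
\tag{2}
$$
All constants in $O(\cdot)$ are absolute.

### B. Fixed modes and the optimal cost

For a link $j=(i,o)$, let $b_j$ be column $i$ of $B$ and $c_j$ row $o$ of $C$. Static gains $\xi$ give $A_\xi=A+\sum_j\xi_jb_jc_j$ and
$$
\phi(\lambda;\xi):=\det(I-\lambda A_\xi)=\sum_{J\subseteq S}\phi_J(\lambda)\prod_{j\in J}\xi_j .
$$
The expansion holds because each gain enters with rank one. Unstable fixed modes correspond to common zeros of the $\phi_J$ in $|\lambda|\le1$.

**Definition 1.** An integer $\Lambda\ge(d\beta)^d$ is *admissible* if $\max_J|\phi_J(\lambda)|\ge1/\Lambda$ on $\mathbb D_\Lambda:=\{|\lambda|\le1+1/\Lambda\}$.

Every integer larger than an admissible one is admissible.

**Lemma 1.** *If $\gamma<\infty$, some $\Lambda\le(d\gamma)^{O(d)}$ is admissible. If in addition the data are rational with bit length $L$, some $\Lambda\le2^{L^{O(1)}}$ is admissible.*

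*Proof.* On $|\lambda|\le2$, the $\phi_J$ have Lipschitz constant $(d\beta)^{O(d)}$. It therefore suffices to bound $\max_J|\phi_J|$ from below on $|\lambda|\le1$.

Take a controller for which one of the two norms is at most $g=2\gamma$, and let $D_K$ be its feedthrough. The impulse response of $\mathbf\Phi$ contains $B$, $C$, $D_K$ and $A+BD_KC$. Hence $\beta\le g^{O(1)}$. Define
$$
\mathcal M(\lambda,K)=\begin{bmatrix}I-\lambda A&0&-\lambda B\\-C&I&0\\0&-K&I\end{bmatrix},
\qquad\text{so that}\qquad \mathbf\Phi=\mathcal M^{-1}\operatorname{diag}(\lambda I,I,I).
\tag{3}
$$
Either norm bound gives $\|\mathcal M^{-1}\|\le g/\sqrt{1-|\lambda|}$ in the open unit disc.

Fix $|\lambda_0|\le1$ and put $e=(4g\beta)^{-2}$. Choose $\lambda$, not a pole of $\mathbf K$, with $|\lambda|\le1-e$ and $|\lambda-\lambda_0|\le2e$. For $K_0=\mathbf K(\lambda)$, a Neumann series gives $\|\mathcal M(\lambda_0,K_0)^{-1}\|\le8g^2\beta$.

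Expand $\det\mathcal M(\lambda_0,K_0)$ along its last $m$ rows. There are at most $2^d$ terms, each a minor of $K_0$ times a complementary minor. If the first factor is nonzero, its submatrix has a perfect matching $J\subseteq S$. The second factor is then $\pm\phi_J(\lambda_0)$, since the monomial of $J$ occurs in no other term. By Jacobi's identity, the first factor divided by $\det\mathcal M$ is a minor of $\mathcal M^{-1}$, up to sign. Thus
$$
1\le 2^d(8g^2\beta)^d\max_J|\phi_J(\lambda_0)|.
$$

For the second claim, choose at most $n+1$ of the $\phi_J$ that span the others. The sum of their squared moduli is positive on the closed unit disc. It is a polynomial in two real variables with polynomial degree and bit length. Its minimum is at least $2^{-L^{O(1)}}$, by quantifier elimination in a fixed number of variables [20]. ∎

### C. Problem statement

A polynomial running time alone bounds the cost only in terms of the bit length of the data, however easy the plant is. This leads to the following question.

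> *Can a structured stabilizing controller be computed in polynomial time, with a cost bounded in terms of the optimal cost and the dimensions only?*

## III. Stabilization with One Scalar Kernel Equation per Link

### A. Random static feedback

For $\xi\in[0,1]^k$, write $\phi=\phi(\cdot;\xi)$ and
$$
a_{jl}(\lambda)=\lambda\,c_j\operatorname{adj}(I-\lambda A_\xi)\,b_l .
$$
Then $H_{jl}=a_{jl}/\phi$ is the transfer function from link $l$ to link $j$. The polynomials $\phi$ and $a_{jl}$ have degree at most $n$ and norm $(d\beta)^{O(d)}$. They are affine in each $\xi_j$, with $\phi(0)=1$ and $a_{jl}(0)=0$.

Let $\partial_j=\partial/\partial\xi_j$. The rank-one determinant formula and the identity $\partial_jH_{il}=H_{ij}H_{jl}$ give
$$
\partial_j\phi=-a_{jj},\qquad a_{ij}a_{jl}=\phi\,\partial_ja_{il}+a_{jj}a_{il}.
\tag{4}
$$
In particular, $a_{jl}$ and $a_{lj}$ do not depend on $\xi_j$.

Generic static feedback is a classical first step [3], [4]. We need a quantitative version.

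**Lemma 2.** *Let $\Lambda$ be admissible and $\Theta=\Lambda^{\kappa n}$, where $\kappa$ is a sufficiently large absolute integer. Draw the $\xi_j$ independently and uniformly from $\{1/\Theta,2/\Theta,\dots,1\}$. With probability at least $0.9$, the following hold for every zero $\zeta\in\mathbb D_\Lambda$ of $\phi$.*

1. *$|\phi'(\zeta)|\ge1/\Theta$ and $\max_j|a_{jj}(\zeta)|\ge1/\Theta$.*
2. *$\|a_{ij}\|\,\|a_{jl}\|\le\Theta\|a_{il}\|$ for all links $i,j,l$.*
3. *$|a_{vv}(\zeta)|\ge\Theta^{-1}\|a_{vl}\|\,\|a_{lv}\|\,|a_{ll}(\zeta)|$ for all links $v,l$.*

The proof is in Appendix A. Part 1 says that each mode is simple and accessible from some link. Part 3 says that moving a mode to another link costs the round-trip coupling between the two. No lower bound on the couplings is assumed.

### B. Stabilization lemma

Assume the conclusions of Lemma 2. Let $Z\subset\mathbb D_\Lambda$ be a set of zeros of $\phi$ that is closed under conjugation and contains all zeros with $|\lambda|\le1+1/(2\Lambda)$.

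An *assignment* is a partition $Z=\bigcup_{l\in\mathcal L}Z_l$, with $\mathcal L\subseteq S$, into nonempty sets closed under conjugation, such that $a_{ll}$ has no zero in $Z_l$. Put
$$
\pi_l=\prod_{\zeta\in Z_l}(1-\lambda/\zeta),\qquad \phi=\pi_0\prod_{l\in\mathcal L}\pi_l .
$$
Each $l\in\mathcal L$ solves the scalar kernel equation
$$
\pi_lX_l-a_{ll}Y_l=1,\qquad \deg Y_l<|Z_l|,
\tag{5}
$$
in real polynomials, and uses
$$
\mathbf K_l=\xi_l+\frac{(\phi/\pi_l)\,Y_l}{X_l}.
\tag{6}
$$
The other links keep their static gains. Since $X_l(0)=1$, the controller (6) is proper. A degree count shows that its order is below $n$.

**Lemma 3.** *Let $\Delta_{jl}=a_{jl}Y_l$ for distinct $j,l\in\mathcal L$, and $\Delta_{ll}=0$. Realize each link (6) separately, with denominator $X_l$. Then the closed-loop matrix satisfies*
$$
\det(I-\lambda A_{\rm cl})=\pi_0\det(I-\Delta).
\tag{7}
$$

*Proof.* Let $h_l=\mathbf K_l-\xi_l$, and restrict $H$ to $\mathcal L$. The left side equals
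$$
\phi\cdot\prod_lX_l\cdot\det\big(I-H\operatorname{diag}(h_l)\big).
$$
Multiply column $l$ of the last matrix by $\pi_lX_l$. Its diagonal entry becomes $\pi_lX_l-a_{ll}Y_l=1$, and its other entries become $-a_{jl}Y_l$. ∎

**Remark 1 (Connection with the kernel parameterization).** Equation (5) is a scalar form of the affine constraint of [1], and $\Delta$ plays the role of the residual there. Testing independently designed loops by a scaled small-gain condition is also classical [18]. Here the assignment is a design variable, and we will show that it can always be chosen to pass the test.

**Remark 2 (Weak couplings).** Let $A=\left[\begin{smallmatrix}2&\epsilon\\ \epsilon&3\end{smallmatrix}\right]$ and $B=C=I$, with diagonal pattern and $\xi=0$. Then
$$
a_{11}=\lambda(1-3\lambda),\qquad a_{22}=\lambda(1-2\lambda),\qquad a_{12}=a_{21}=\epsilon\lambda^2 .
$$
At the zero of $\phi$ near $1/3$, we have $a_{11}\approx\epsilon^2/9$. Giving both modes to link 1 therefore needs coefficients of order $\epsilon^{-2}$. Giving one mode to each link yields $Y_1\approx4$, $Y_2\approx-9$ and $\det(I-\Delta)\approx1+36\epsilon^2\lambda^4$. This second design remains good as $\epsilon\to0$.

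## IV. Polynomial-Time Computation via Cycle Contraction

### A. Choosing the assignment

For $l\in\mathcal L$, take a rational number $q_l$ with
$$
q_l/2\le\max\Big\{1,\ \max_{\zeta\in Z_l}|a_{ll}(\zeta)|^{-1}\Big\}\le q_l .
$$
Lagrange interpolation solves (5):
$$
Y_l(\lambda)=-\sum_{\zeta\in Z_l}\frac{\pi_l(\lambda)}{(\lambda-\zeta)\,\pi_l'(\zeta)\,a_{ll}(\zeta)} .
$$
The numbers $1/\zeta$ are eigenvalues of $A_\xi$, and $\|A_\xi\|\le d\beta^2$. Hence every factor of $\phi$ with constant term one has norm at most $\Lambda^2$. Part 1 of Lemma 2 then gives $|\pi_l'(\zeta)|\ge\Theta^{-1}\Lambda^{-O(1)}$. For large $\kappa$, using (2) to bound $X_l$, we obtain
$$
\|Y_l\|\le\Theta^2q_l,\qquad \|X_l\|+\|(\phi/\pi_l)Y_l\|\le\Theta^4q_l .
\tag{8}
$$

Give the arc $j\to l$ between distinct members of $\mathcal L$ the weight $\omega_{jl}=\Theta^3\|a_{jl}\|q_l$. A simple directed cycle is *heavy* if the product of its weights exceeds one.

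**Cycle contraction.**

1. Assign each zero in $Z$, together with its conjugate, to a link $j$ with $|a_{jj}(\zeta)|\ge1/(2\Theta)$.
2. While there is a heavy cycle, let $v$ be its member with the largest $q_v$. Move the zeros of all its other members to $v$, delete those members from $\mathcal L$, and update $q_v$.

**Lemma 4.** *Under the conclusions of Lemma 2, the procedure stops after fewer than $\nu:=\min(n,k)$ contractions. It returns an assignment with no heavy cycle and with*
$$
\prod_{l\in\mathcal L}\Theta^4q_l\le\Theta^{6\nu^2}.
$$

*Proof.* Initially $|\mathcal L|\le\nu$, and each contraction reduces $|\mathcal L|$. Put $\rho_l=4+\log_\Theta q_l$, so that initially $\rho_l\le6$. We show that $\sum_l\sqrt{\rho_l}$ never increases.

Let $\mathcal C$ be a heavy cycle of length $r$, and let $\Sigma=\sum_{l\in\mathcal C}\rho_l$. By the definition of the weights, the product of the $\|a_{jl}\|$ along $\mathcal C$ exceeds $\Theta^{r-\Sigma}$.

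Fix $l\in\mathcal C\setminus\{v\}$, and split $\mathcal C$ into the paths from $v$ to $l$ and from $l$ to $v$. Applying part 2 of Lemma 2 a total of $r-2$ times gives
$$
\|a_{vl}\|\,\|a_{lv}\|\ge\Theta^{2-\Sigma}.
$$
Part 3 now yields $|a_{vv}(\zeta)|\ge\Theta^{1-\Sigma}/q_l$ for $\zeta\in Z_l$. The new partition is therefore an assignment. The spare factor $\Theta$ absorbs the rounding in $q_v$, so
$$
\rho_v^{\rm new}\le\Sigma+\max_{l\in\mathcal C\setminus\{v\}}\rho_l\le\Big(\sum_{l\in\mathcal C}\sqrt{\rho_l}\Big)^2 .
$$
The last inequality holds because the square contains the cross term $2\sqrt{\rho_v\rho_l}\ge\rho_l$.

At termination, $\sum_l\rho_l\le(\sum_l\sqrt{\rho_l})^2\le6\nu^2$. ∎

### B. Time-invariant controllers

We can now state the main result.

**Theorem 1.** *There is a randomized polynomial-time algorithm with the following property. Given rational $(A,B,C)$ and any pattern $S$ with $\gamma<\infty$, it returns, with probability at least $0.9$, an internally stabilizing LTI controller with pattern $S$ such that*
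$$
\max\{\|\mathbf\Phi\|_2,\|\mathbf\Phi\|_\infty\}\le(d\gamma)^{O(dn\nu^2)}\le(d\gamma)^{O(d^4)} .
$$
*At most $n$ links are dynamic, and each has order below $n$.*

*Proof.* Suppose first that an admissible $\Lambda$ is known. Draw $\xi$, assume the conclusions of Lemma 2, run cycle contraction, and form (6).

*Stability.* Let $\sigma_j\ge1$ be the largest weight of a walk starting at $j$, where the empty walk has weight one. This is finite because no cycle is heavy, and $\omega_{jl}\sigma_l\le\sigma_j$. By (8), $\|\Delta_{jl}\|\le\omega_{jl}/\Theta$. With $W=\operatorname{diag}(\sigma_j)$, it follows that
$$
\|W^{-1}\Delta W\|_\infty\le k/\Theta\le1/2 .
$$
The zeros of $\pi_0$ have modulus above $1+1/(2\Lambda)$. Thus (7) gives
$$
|\det(I-\lambda A_{\rm cl})|\ge2^{-k}(3\Lambda)^{-n},\qquad|\lambda|\le1,
\tag{9}
$$
and the loop is internally stable.

*Cost.* Each cofactor of $\mathcal M$ in (3) is affine in each $\mathbf K_l-\xi_l$, with coefficients at most $\Lambda^{O(1)}$ on the unit disc. By (8) and Lemma 4, the cofactor times $\prod_lX_l$ is bounded by $\Lambda^{O(1)}\Theta^{6\nu^2}$. Since $\prod_lX_l\cdot\det\mathcal M=\det(I-\lambda A_{\rm cl})$, Cramer's rule and (9) give
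$$
\|\mathbf\Phi\|_\infty\le\Lambda^{O(n\nu^2)} .
\tag{10}
$$
Moreover, $\|\mathbf\Phi\|_2\le\sqrt d\,\|\mathbf\Phi\|_\infty$.

*Running time.* The algorithm needs only $\phi$ and the $k^2$ polynomials $a_{jl}$. It never forms the $\phi_J$. Heavy cycles are found by the Bellman–Ford algorithm on rational weights. The characteristic polynomial and the cleared cofactors are multilinear in the numerator–denominator pairs of the links. Hence (9) and (10) survive, up to constant factors, when the controller coefficients are computed to accuracy $\Theta^{-O(\nu^2)}$. This requires the roots of $\phi$ to a similar accuracy. The total time is polynomial in $L$ and $\log\Lambda$.

*Unknown $\Lambda$.* Run the procedure for $\Lambda=2,4,8,\dots$ up to the bound $2^{L^{O(1)}}$ of Lemma 1. Discard runs that fail or do not stabilize. Estimate each remaining $\|\mathbf\Phi\|_\infty$ within a factor of two and keep the best. These tests are real algebraic problems in a fixed number of variables, and so take polynomial time [20]. One of the values tried is admissible and at most $(d\gamma)^{O(d)}$. Substituting it in (10) completes the proof. ∎

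**Remark 3 (Noisy links).** The bound (10) remains valid when each link has its own measurement noise. Noise on link $(i,o)$ enters as a disturbance on input $i$, multiplied by $\mathbf K_{io}$. The relevant cofactors omit the row containing $\mathbf K_{io}$, so the product is still affine in each link.

### C. Comparison with nonlinear controllers

A *causal controller with pattern $S$* computes $u_i[t]-\delta_{u,i}[t]$ as an arbitrary function of $t$ and of the histories $y_o[0],\dots,y_o[t]$ with $(i,o)\in S$. Let $\gamma_{\rm nl}$ be the infimum of the numbers $g$ for which some such controller achieves
$$
\|(x,y,u)\|_{\ell_2}\le g\,\|(\delta_x,\delta_y,\delta_u)\|_{\ell_2}\qquad\text{from }x[0]=0 .
$$
This value can be finite when $\gamma$ is not.

**Theorem 2.** *Given rational $(A,B,C)$ and a pattern $S$ with $\gamma_{\rm nl}<\infty$, a randomized polynomial-time algorithm returns, with probability at least $0.9$, an internally stabilizing linear periodic controller with pattern $S$, period $O(d^4)$, and $\ell_2$ gain at most $(d\gamma_{\rm nl})^{d^{O(1)}}$.*

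The proof is in Appendix B. It uses signaling as in [14]–[16], but only along sufficiently strong couplings, and then applies Theorem 1. In particular, nonlinear control can improve on linear periodic control by at most a polynomial power.

## V. A Polynomial Exponent Is Necessary

**Theorem 3.** *Fix $\epsilon>0$ and $\diamond\in\{2,\infty\}$. Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, no randomized polynomial-time algorithm returns, on every stabilizable instance and with probability at least $0.9$, a structured stabilizing LTI controller with*
$$
\|\mathbf\Phi\|_\diamond\le(d\gamma_\diamond)^{d^{1/4-\epsilon}} .
$$
*This holds even for nilpotent $A$ and diagonal patterns. For $\diamond=\infty$, it also holds when linear periodic controllers may be returned.*

*Proof.* We reduce from Partition: given positive integers $h_1,\dots,h_\ell$, decide whether $\sum h_i\tau_i=0$ for some signs $\tau_i$.

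*1) A cell.* A cell has input $(w_1,w_2)$ and $4\ell$ scalar gains:
$$
u_{i1}=\xi_{i1}w_1,\quad u_{i2}=\xi_{i2}w_2,\quad u_{i3}=\xi_{i3}(w_1+w_2),\quad u_{i4}=\xi_{i4}(w_1+u_{i2}).
$$
Its outputs are $u_{i1}+u_{i2}-u_{i3}$ and $u_{i4}-u_{i1}-w_2$ for each $i$, together with $\sum h_iu_{i1}$. Its input–output matrix $E$ therefore has rows
$$
(\xi_{i1}-\xi_{i3},\ \xi_{i2}-\xi_{i3}),\qquad(\xi_{i4}-\xi_{i1},\ \xi_{i4}\xi_{i2}-1),\qquad\Big(\sum_ih_i\xi_{i1},\ 0\Big).
$$
On a yes-instance, the choice $\xi_{i1}=\dots=\xi_{i4}=\tau_i$ gives $E=0$.

On a no-instance, $\|E\|\ge\delta:=1/(6\sum h_i)$ for all real gains. Otherwise $\mu_i=(\xi_{i2}+\xi_{i4})/2$ satisfies $|\mu_i^2-1|\le2\delta$ and $|\xi_{i1}-\mu_i|\le2\delta$. Then each $\xi_{i1}$ is within $4\delta$ of a sign $\tau_i$. The integer $\sum h_i\tau_i$ would have modulus below one, a contradiction.

*2) A layer.* Fix an integer $D$. For a large absolute integer $c$, put
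$$
s=cD^2\ell,\qquad M=(D+1)s,\qquad\Omega=\Big(M^M\sum h_i\Big)^c .
$$
Identify $v\in\mathbb R^M$ with a polynomial $f_v$ of degree below $M$. A layer has $2M$ cells, and cell $j$ receives $L_jv=(f_v(j),f_v'(j))$. Let $\mathcal E$ be the matrix obtained by stacking the $E_jL_j$. With singular values in decreasing order, we claim that
$$
\|E_j\|\ge\delta\ \text{ for all }j\quad\Longrightarrow\quad\sigma_{M-1}(\mathcal E)\ge1/\Omega .
\tag{11}
$$

Let $f,h$ have orthonormal coefficient vectors, and put $w=fh'-f'h$. We have $|f|\ge1/2$ on a disc of radius $M^{-O(1)}$ centered on the unit circle. Integrating $(h/f)'=w/f^2$ on this disc and using Cauchy's estimates gives
$$
1\le\|h-\alpha f\|\le M^{O(M)}\|w\|
$$
for some constant $\alpha$. By Lagrange interpolation, $|w(j)|\ge M^{-O(M)}$ for some $j\in\{1,\dots,2M\}$. This number is the determinant of $L_j$ on the plane spanned by $f$ and $h$, and $\|L_j\|\le M^{O(M)}$. So $\mathcal E$ has norm at least $\delta M^{-O(M)}$ on every plane, which proves (11).

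*3) Compression.* Let $R$ be a standard Gaussian matrix with $M$ rows. Szarek [21] proved that the $s$-th smallest singular value of an $N\times N$ standard Gaussian matrix is at most $\tau s/\sqrt N$ with probability at most $(O(\tau))^{s^2}$. For a fixed $\mathcal E$ as in (11), restrict to its leading $M-1$ singular directions and delete one row of $R$. This gives
$$
\Pr\{\sigma_{M-s}(R\mathcal E)\le\Omega^{-3}\}\le\Omega^{-s^2}.
$$
The tuples $(E_j)$ with $\delta\le\|E_j\|\le\Omega^{20D}$ have an $\Omega^{-7}$-net of size $\Omega^{O(DM\ell)}=\Omega^{O(s^2/c)}$. For large $c$, a union bound shows that with probability at least $0.99$, $\|R\|\le\Omega$ and
$$
\sigma_{M-s}(R\mathcal E)\ge\Omega^{-4}\quad\text{for all these tuples}.
\tag{12}
$$
The slack allows $R$ to be rounded to accuracy $\Omega^{-30D}$.

*4) The plant.* Use state registers $v_0,\dots,v_D\in\mathbb R^M$, with a separate layer between consecutive registers. A layer takes two time steps. The first stores $w_1,w_2,u_{i1},u_{i2},u_{i3}$ for each cell. The second writes $\Omega^9R$ times the stacked cell outputs into the next register. Each gain is a link with its own input and output. Thus $A$ is nilpotent, the pattern is diagonal, and $d=O(D^4\ell^2)$.

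On a yes-instance, the gains of step 1 give $A_{\rm cl}^3=0$. Hence $d\gamma_\diamond\le\Omega^{O(1)}$.

On a no-instance, suppose a linear controller has cost below $\Omega^{5D}$. Its instantaneous gains obey the same bound. Apply an impulse to $v_0$. Each link sees zero until the first wavefront reaches it, so that wavefront depends only on the instantaneous gains. By (12), each layer expands it by at least $\Omega^5$ on a subspace of codimension $s$. Since $M>Ds$, some impulse is expanded by at least $\Omega^{5D}$, a contradiction.

Finally, take $D=\ell^{\lceil1/\epsilon\rceil}$, so that $d^{1/4-\epsilon}=o(D)$. For large $\ell$, evaluating the cost of the returned controller decides Partition. ∎

## VI. Conclusions

For the cost (1), we have shown that the best exponent achievable in randomized polynomial time is polynomial in the dimension, unless $\mathsf{NP}\subseteq\mathsf{BPP}$. The controller comes from scalar kernel equations and a cycle contraction, and each link has lower order than the plant. A periodic version competes with all nonlinear controllers.

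The bounds are worst-case statements, and we have not tested the method numerically. Open questions include the gap between the exponents $d^{1/4}$ and $d^4$, and the continuous-time case.

## Appendix

### A. Proof of Lemma 2

All thresholds in the probability estimates are powers $\Lambda^{-O(1)}$, fixed before $\kappa$. We may therefore assume that the grid spacing $1/\Theta$ is smaller than each of them.

*Step 1: Anti-concentration.* We have $\int_0^1|a+b\xi|^{-1/2}d\xi=O(\max(|a|,|b|)^{-1/2})$. Apply this to one variable at a time, each time keeping the part that contains the largest coefficient. For $\xi$ uniform on $[0,1]^k$ and fixed $\lambda\in\mathbb D_\Lambda$, this gives
$$
\mathbb E|\phi(\lambda;\xi)|^{-1/2}\le2^{O(k)}\Lambda^{1/2}.
$$
Rounding $\xi$ to the grid changes $\phi$ by at most $\Lambda^{O(1)}/\Theta$. By Markov's inequality, the grid distribution satisfies
$$
\Pr\{|\phi(\lambda)|\le s\}\le\Lambda^{O(1)}\sqrt s,\qquad s\ge1/\Theta .
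\tag{13}
$$

*Step 2: Small values occur only near zeros.* Take a $\delta_0$-net of $\mathbb D_\Lambda$ with $O(\delta_0^{-2})$ points. Call $\xi$ *good* if $|\phi|\ge\delta_0^6$ on the net. For a small enough $\delta_0=\Lambda^{-O(1)}$, (13) shows that this fails with probability at most $1/(100k)$.

Let $\xi$ be good and $\lambda\in\mathbb D_\Lambda$. Expand $\phi$ at $\lambda$ to order six, and evaluate at the nearest net point. The remainder is at most $\Lambda^{O(1)}\delta_0^7\le\delta_0^6/2$. So $|\phi^{(r)}(\lambda)|\ge\delta_0^6/14$ for some $0\le r\le6$.

Let $e$ be the distance from $\lambda$ to the zeros of $\phi$. Factoring $\phi$ gives $|\phi^{(r)}(\lambda)|\le|\phi(\lambda)|(n/e)^r$. Therefore
$$
|\phi(\lambda)|\ge\tfrac1{14}\,\delta_0^6\min(1,e/n)^6 .
\tag{14}
$$

*Step 3: Every zero is accessible.* Let $\xi^{(j)}$ be $\xi$ with coordinate $j$ replaced by $\xi'_j$. By averaging over an independent copy of $\xi$, we can fix $\xi'$ so that all $\xi^{(j)}$ are good with probability at least $0.99$.

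For $\delta<1$, put $\eta=(\delta_0\delta/n)^6/14$, and divide $\mathbb D_\Lambda$ into cells $Q$ by a square grid of mesh $\delta$. Define two kinds of events.

- $E_Q$: all $\xi^{(j)}$ are good, and $\phi$ has a zero $\zeta\in Q$ with $\max_j|a_{jj}(\zeta)|<\eta$.
- $F_{j,Q}$: the polynomial $\phi(\cdot;\xi^{(j)})$ has a zero within $\delta$ of $Q$.

On $E_Q$, (4) gives $|\phi(\zeta;\xi^{(j)})|<\eta$. Hence $E_Q\subseteq F_{j,Q}$ by (14). The event $F_{j,Q}$ does not depend on $\xi_j$, and $\sum_Q\Pr(F_{j,Q})\le16n$.

The Loomis–Whitney inequality [22] bounds the $(k-1)$-st power of the size of a finite subset of $\mathbb Z^k$ by the product of the sizes of its $k$ projections onto coordinate hyperplanes. It gives $\Pr(E_Q)^{k-1}\le\prod_j\Pr(F_{j,Q})$. By the arithmetic–geometric mean inequality,
$$
\sum_{Q:\,E_Q\ne\emptyset}\Pr(E_Q)^{1-1/k}\le16n .
$$
Applying (13) at one point of $Q$ gives $\Pr(E_Q)\le\Lambda^{O(1)}\sqrt\delta$. Consequently,
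$$
\sum_Q\Pr(E_Q)\le16n\big(\Lambda^{O(1)}\sqrt\delta\big)^{1/k}.
$$
Since $\Lambda^{1/k}\ge2d$, this is at most $0.01$ for some $\delta=\Lambda^{-O(1)}$. With probability at least $0.98$, every zero $\zeta\in\mathbb D_\Lambda$ thus has an *owner*: a link $j$ with $|a_{jj}(\zeta)|\ge\eta=\Lambda^{-O(1)}$.

*Step 4: Proof of part 1.* Fix $j$ and condition on the other gains. The polynomials
$$
a_{jl},\quad a_{lj}\quad(l\in S),\qquad w_j:=\phi'a_{jj}-\phi\,a_{jj}'
$$
do not depend on $\xi_j$. The nonzero ones have at most $4nk$ roots in total. At such a root $\mu$, the value $\phi(\mu)$ is affine in $\xi_j$ with slope $-a_{jj}(\mu)$. A union bound shows that, with probability at least $0.99$, every $j$ and $\mu$ satisfy either $|a_{jj}(\mu)|<\eta/2$ or $|\phi(\mu)|\ge\Lambda^{-O(1)}$.

In both cases, the Lipschitz bounds place $\mu$ at distance at least $e=\Lambda^{-O(1)}$ from every zero $\zeta$ owned by $j$. Then $|\zeta-\mu|\ge e(1+|\mu|)/4$. Multiplying over the roots gives
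$$
|f(\zeta)|\ge\Lambda^{-O(n)}\|f\|,\qquad f\in\{a_{jl},\,a_{lj},\,w_j\}.
\tag{15}
$$

On $|\lambda|\le1/(2\Lambda^2)$, we have $1/2\le|\phi|\le3/2$. Integrating $(a_{jj}/\phi)'=-w_j/\phi^2$ from zero gives $|a_{jj}|\le6\|w_j\|$ there. By Cauchy's estimates, $\|a_{jj}\|\le\Lambda^{O(n)}\|w_j\|$. Since $w_j(\zeta)=\phi'(\zeta)a_{jj}(\zeta)$, (15) yields $|\phi'(\zeta)|\ge\Lambda^{-O(n)}$.

*Step 5: Proof of parts 2 and 3.* Condition on all gains except $\xi_j$, and consider the largest coefficient of $\partial_ja_{il}$. It is the slope of the corresponding coefficient of $a_{il}$. With probability at least $0.99$, we therefore have $\|\partial_ja_{il}\|\le\Lambda^{O(1)}\|a_{il}\|$ for all $i,j,l$. Together with (2) and (4), this gives
$$
\|a_{ij}\|\,\|a_{jl}\|\le\Lambda^{O(1)}\|a_{il}\|,
\tag{16}
$$
which is part 2.

Let $j$ own $\zeta$. By (4), $a_{jj}a_{vv}=a_{vj}a_{jv}$ at $\zeta$ for every $v$. Using (15) and then (16),
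$$
\begin{aligned}
|a_{jj}(\zeta)a_{vv}(\zeta)|&\ge\Lambda^{-O(n)}\|a_{vj}\|\,\|a_{jv}\|\\
&\ge\Lambda^{-O(n)}\|a_{vl}\|\,\|a_{lj}\|\,\|a_{jl}\|\,\|a_{lv}\|\\
&\ge\Lambda^{-O(n)}\|a_{vl}\|\,\|a_{lv}\|\,|a_{jj}(\zeta)a_{ll}(\zeta)| .
\end{aligned}
$$
Dividing by $|a_{jj}(\zeta)|$ proves part 3. The total failure probability is at most $0.04$. ∎

### B. Proof of Theorem 2

Fix a causal controller with gain at most $g=2\gamma_{\rm nl}$. Call a quantity *moderate* if it is at most $(dg)^{d^{O(1)}}$.

Zero disturbances produce zero signals. So a station that has measured only zeros applies zero. Impulses in $\delta_u$ and $\delta_x$ then give $\|B\|,\|C\|\le g$ and $\|A\|\le g+g^2$.

*Step 1: A graph of strong couplings.* Let $\varepsilon>0$ be chosen below, and put $\theta=\varepsilon^{d^2+1}$. Write $B_i$ for the columns of $B$ and $C_o$ for the rows of $C$. Form a directed graph on the inputs and outputs. It has an arc $o\to i$ if $(i,o)\in S$, and an arc $i\to o$ if $\max_{t<n}|C_oA^tB_i|\ge\theta$.

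Let $\bar S$ consist of the pairs $(i,o)$ with a path from $o$ to $i$. Number the strongly connected components $1,\dots,r$ so that no arc decreases the number. We call this number the *level* of an input or output.

*Step 2: A nearby triangular plant.* Let $\mathcal O_j$ stack the rows $C_oA^t$ with $t<n$ and $o$ of level at most $j$. Then $|\mathcal O_jx|\le|\mathcal O_{j+1}x|$. The Cayley–Hamilton theorem gives $|\mathcal O_jAx|\le(d\beta)^{O(d)}|\mathcal O_jx|$.

These matrices have at most $d^2$ nonzero singular values in total. Hence there is $\sigma\in\{1,\varepsilon,\dots,\varepsilon^{d^2}\}$ such that none lies in $(\varepsilon\sigma,\sigma]$. Let $P_j$ project onto the right singular vectors of $\mathcal O_j$ with singular values above $\sigma$. Then $|P_jx|\le|\mathcal O_jx|/\sigma$ and $\|\mathcal O_j(I-P_j)\|\le\varepsilon\sigma$. It follows that
$$
P_jA(I-P_j),\qquad P_j(I-P_{j+1}),\qquad C_o(I-P_j),\qquad P_jB_i
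$$
all have norm at most $(d\beta)^{O(d)}\varepsilon$. Here $o$ has level at most $j$ and $i$ has level above $j$.

To make the ranges nested, keep $\tilde P_r=P_r$, and let $\tilde P_j$ project onto $\tilde P_{j+1}\operatorname{im}P_j$. By induction, $\|\tilde P_j-P_j\|\le(r-j)\varepsilon$. The nested ranges split the state into $r+1$ orthogonal blocks.

Deleting the small blocks above gives a plant $(A',B',C')$ within $(d\beta)^{O(d)}\varepsilon$ of the original. In this plant, $A'$ is block lower triangular. Inputs of level $j$ act only on blocks $\ge j$, and outputs of level $j$ read only blocks $\le j$. Block $r+1$ has no inputs or outputs of its own.

Treat the difference between the two plants as an additional disturbance. For small $\varepsilon$, the small-gain argument on finite horizons shows that the fixed controller has gain at most $2g$ on the triangular plant.

*Step 3: The diagonal blocks are easy to stabilize.* Denote them by $(A_{jj},B_{jj},C_{jj})$. If only block $j$ and the outputs of level $j$ are disturbed, all lower levels stay at zero.

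An impulse in block $j$ shows that its linear-quadratic cost with unit weights is at most $4g^2|x_j|^2$ from every initial state. Its control Riccati solution is therefore at most $4g^2I$.

Next, let $\delta_y$ cancel the outputs of level $j$. The inputs of level $j$ then vanish. For every disturbance $\delta_x$ in block $j$,
$$
|x_j[T]|^2\le4g^2\sum_{t<T}\big(|\delta_x[t]|^2+|C_{jj}x_j[t]|^2\big).
$$
For a given endpoint $x$, the least value of the sum is $x^{\mathsf T}\Pi_T^{-1}x$. Here $\Pi_T$ is the Kalman prediction covariance with unit noises and $\Pi_0=0$ [23]. The $\Pi_T$ thus increase to a filter Riccati solution that is at most $4g^2I$.

The two Riccati equations give gains $F_j,G_j$ of norm at most $2g$. The $t$-th powers of $A_{jj}+B_{jj}F_j$ and $A_{jj}+G_jC_{jj}$ have norm at most $2g(1-1/(4g^2))^{t/2}$.

*Step 4: A sampled plant.* Let $N=2n+(2n+1)nmp$. In each period of length $N$, measure during the first $n$ steps and act during the last $n$. This defines a plant
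$$
\big(A^N,\ [A^{n-1}B\ \cdots\ B],\ \operatorname{col}(C,\dots,CA^{n-1})\big),
\tag{17}
$$
to which we give the pattern induced by $\bar S$.

First sample the triangular plant in the same way. By Cayley–Hamilton, each sampled diagonal block has moderate feedback and observer gains that produce $(A_{jj}+B_{jj}F_j)^N$ and $(A_{jj}+G_jC_{jj})^N$. Use the resulting observer-based controller on each block. It respects $\bar S$, because each level is strongly connected.

The closed loop is a triangular cascade of at most $d$ systems with moderate norms. Its norm therefore has a moderate bound that does not depend on $\varepsilon$.

Now choose $1/\varepsilon$ moderate and large enough that this controller also works for (17), by the small-gain theorem. The optimal LTI cost of (17) is then moderate. Theorem 1 computes a controller for it with moderate cost.

*Step 5: Implementing $\bar S$ by signaling.* Let $\chi=\det(I-\lambda A)$. One scalar $\mu$ is sent along $i\to o\to i'$ in $2n+1$ steps. All inputs are zero for $n$ steps, and input $i$ then applies the $n+1$ coefficients of $\mu\chi$.

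The state contribution is $\mu\lambda\operatorname{adj}(I-\lambda A)B_i$, which vanishes when the slot is over. Station $i'$ extrapolates the free response of $y_o$ from the silent steps, using Cayley–Hamilton, and subtracts it. What remains is $\mu$ times the polynomial $\lambda C_o\operatorname{adj}(I-\lambda A)B_i$. This polynomial has a coefficient of modulus at least $\theta(d\beta)^{-O(d)}$, so $\mu$ is recovered with moderate gain.

At most $nmp$ slots deliver the $np$ samples to all inputs allowed by $\bar S$. Without disturbances, the protocol implements the sampled controller exactly. With message buffers reset each period, the loop is internally stable.

Disturbances within a period enter (17) as state and link noises with moderate coefficients. Remark 3 bounds their effect. The signals within a period are moderate linear functions of the sampled signals and these disturbances. The $\ell_2$ gain is therefore moderate.

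Finally, as $\theta$ varies, Step 1 produces at most $mp+1$ different graphs. The algorithm tries each of them, evaluates the resulting gains by lifting, and keeps the best. ∎
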